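# A Short Proof That an Optimal Binary Segmentation Is a Hyperplane Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Morimoto, Fukuda, Matsuzawa, Tokuyama, and Yoda split a categorical database in two by cutting the class distributions of its attribute values with a hyperplane. Their main theorem says that such cuts give points on the convex hull of all segmentations, and that one of the cuts maximizes a convex objective function.

We give a self-contained proof for any number of classes. For the gini index, entropy, and χ², optimality follows in one line from two scalar tangent-line formulas. For an arbitrary quasi-convex objective, it follows from one nearest-point computation. The proof needs no derivative of the objective, no structure theorem for polytopes, and no general position assumption.

## 1 Introduction

A node of a decision tree divides the values of a categorical attribute into two groups. The algorithms of [MFMTY98] look for a good division among those defined by hyperplanes. Theorem 3.1 of that paper, together with its convexity lemma, justifies this restriction. Our purpose is to simplify the proof.

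### Optimal Binary Segmentation Problem

Let $R$ be a relation with $N$ records. It has a conditional attribute with values $1,\dots,n$ and a target attribute with values $1,\dots,k$, where $k\ge2$. Values that occur in no record are discarded.

A *test* is any set $T\subseteq\{1,\dots,n\}$, including the empty and the full set. It separates the records whose conditional value is in $T$ from the others. A test is *optimal* if it maximizes a given objective function of the target counts in the selected records.

### Related Work

The case $k=2$ is due to Breiman et al. [BFOS84]. For larger $k$, the proofs known to us follow two routes.

The first route linearizes the objective at a given segmentation. Chou [Cho91] derives a nearest-centroid condition in the manner of Lloyd [Llo82]. Burshtein et al. [BDKN92] and Coppersmith et al. [CHH99] obtain separation for concave impurities, and Nguyen and Nguyen [NN19] give a proof by differentiation. These papers also treat splits into more than two parts, which we do not.

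The second route passes through the faces of a polytope. A quasi-convex function attains its maximum at an extreme point, that point is exposed by a linear function, and the linear function defines a cut. The proof in [MFMTY98] is of this kind, with tangent planes. Related treatments are [BHR92], [OR04], and the description of zonotope vertices in [SGC16].

### Main Results

We prove the following for every $k\ge2$.

- Every hyperplane cut gives a vertex of the convex hull of all segmentations.
- Some cut is optimal for the gini index, for entropy, and for χ². The same holds for every quasi-convex objective, which is the class called "convex" in [MFMTY98].
- For the three named criteria, *every* optimal test is a cut, provided that the conditional values do not all have the same class distribution.

Both earlier routes first establish something about a particular segmentation: that the objective has a tangent there, or that it lies on a face. We omit this step. We take the best value $M$ attained by a cut and show directly that no test exceeds $M$.

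The statements are known, and the tools are classical. Inequality (3) below is the "hand probing" of [MFMTY98]. Representing a convex function by affine minorants is standard [Roc70], and the exchange of suprema behind (4) underlies both Lloyd's method and Toland's duality [Tol78]. The nearest-point step comes from the usual proof of the separation theorem, and also appears in [Gil66, Kal12]. Our contribution is the shorter arrangement of these tools.

## 2 Optimization Problem of Binary Segmentation

### 2.1 Stamp Point

Let $v_{ij}$ count the records with conditional value $i$ and target value $j$, and put $v_i=(v_{i1},\dots,v_{ik})$. The *stamp point* of a test $T$ is

$$x(T)=\sum_{i\in T}v_i .$$

Let $X$ be the finite set of all stamp points, and let $r=\sum_i v_i$. We write $|x|=\sum_j x_j$, so that $|r|=N$, and use $\|x\|$ for the Euclidean norm. An objective is a real function $f$ on $\operatorname{conv}X$.

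### 2.2 Criteria for Segmentation

For a nonnegative vector $x$, put

$$G(x)=\sum_{j=1}^k w_j\,|x|\,\varphi\!\left(\frac{x_j}{|x|}\right),\qquad G(0)=0 .$$

The three criteria all have the form

$$f(x)=G(x)+G(r-x)-G(r)\qquad(0\le x\le r),\tag{1}$$

with the following choices, where $0\ln0=0$.

| Criterion | $\varphi(t)$ | $w_j$ |
|---|---|---|
| Gini index | $t^2$ | $1/N$ |
| Entropy | $t\ln t$ | $1/N$ |
| χ² | $t^2$ | $N/r_j$ |

The first two rows restate the definitions. For χ², let $p,\bar p,\pi$ be the class distributions of the two segments and of $R$. The $j$-th term of χ² is $1/\pi_j$ times

$$|x|(p_j-\pi_j)^2+|r-x|(\bar p_j-\pi_j)^2=|x|p_j^2+|r-x|\bar p_j^{\,2}-N\pi_j^2,$$

which gives the third row.

### 2.3 Convexity of the Objective Functions

**Definition 2.1** A function $f$ is *quasi-convex* if $f((1-\gamma)x+\gamma x')\le\max\{f(x),f(x')\}$ for all $x,x'$ in its domain and $0\le\gamma\le1$. Equivalently, every set $\{x:f(x)\le M\}$ is convex.

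**Lemma 2.1** *Each of the three criteria is a supremum of affine functions on the box $0\le x\le r$. In particular, it is convex and hence quasi-convex.*

**Proof:** For $t\ge0$,

$$t^2=\sup_{q>0}\,(2qt-q^2),\qquad t\ln t=\sup_{q>0}\,\big((1+\ln q)t-q\big).\tag{2}$$

Indeed, the bracketed expressions are the tangent lines at $q$ of these two convex functions. The supremum is reached at $q=t$ if $t>0$, and approached as $q\to0$ if $t=0$.

Substitute $t=x_j/|x|$ and multiply by $|x|$. This writes $|x|\varphi(x_j/|x|)$ as a supremum of linear functions of $x$, and the formula also holds at $x=0$. Now add the $2k$ resulting terms of (1), each with its own parameter $q$. □

## 3 Hyperplane Cuts

### 3.1 Preparation

Project each $v_i$ to the point $y_i=(v_{i1},\dots,v_{i,k-1})/|v_i|$. A *cut* is a test of the form $\{i:a\cdot y_i>c\}$ with $a\ne0$. For $k=3$, these are the tests defined by straight lines. By shifting $c$ slightly, we may assume that no $y_i$ lies on the hyperplane. For the same reason, closed halfspaces define the same tests as open ones.

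Every $\theta\in\mathbb R^k$ can be written as $(a_1-c,\dots,a_{k-1}-c,-c)$, and then $\theta\cdot v_i=|v_i|(a\cdot y_i-c)$. Thus the cuts are exactly the tests

$$T_\theta=\{i:\theta\cdot v_i>0\},\qquad\theta\in\mathbb R^k .$$

(If $a=0$, then $T_\theta$ is empty or full, and a distant hyperplane defines it.)

A subset sum is largest when it consists of the positive terms. Therefore

$$\theta\cdot x(T)\le\theta\cdot x(T_\theta)\qquad\text{for every test }T.\tag{3}$$

### 3.2 Optimality of Cuts

**Theorem 3.1**

*(a) The stamp point of a cut is a vertex of $\operatorname{conv}X$, and no other test has that stamp point.*

*(b) For each of the gini index, entropy, and χ², some cut is optimal.*

*(c) More generally, some cut is optimal for every quasi-convex $f$ on $\operatorname{conv}X$.*

**Proof:** (a) Write the cut as $T_\theta$ with all $\theta\cdot v_i\ne0$. Then (3) is strict for every $T\ne T_\theta$.

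For (b) and (c), let $M$ be the largest value of $f$ at the stamp point of a cut, and let $x$ be any stamp point. We show that $f(x)\le M$.

(b) Let $\ell$ be one of the affine functions in Lemma 2.1, and let $\theta$ be its linear part. By (3),

$$\ell(x)\le\ell(x(T_\theta))\le f(x(T_\theta))\le M.\tag{4}$$

Taking the supremum over $\ell$ gives $f(x)\le M$.

(c) Let $K$ be the convex hull of the finitely many stamp points of cuts. Quasi-convexity gives $f\le M$ on $K$, so it suffices to show that $x\in K$.

Let $p$ be a point of the compact set $K$ nearest to $x$. Put $\theta=x-p$ and $d=x(T_\theta)-p$. By (3), $\theta\cdot d\ge\|\theta\|^2$. For $0<t\le1$, the point $p+td$ lies in $K$, so

$$\|\theta\|^2\le\|\theta-td\|^2\le\|\theta\|^2-2t\|\theta\|^2+t^2\|d\|^2 .$$

Hence $2\|\theta\|^2\le t\|d\|^2$. Letting $t\to0$ gives $\theta=0$, that is, $x=p\in K$. □

The proofs of (b) and (c) are independent, and a reader interested only in the three criteria can skip (c).

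If a hyperplane passes through some of the $y_i$, those values may be assigned to either side. Equality still holds in (3), so the stamp point remains on the boundary of $\operatorname{conv}X$.

### 3.3 All Optimal Tests

In (c), one cannot require every optimal test to be a cut, since $f$ may be constant. For the three criteria, this stronger reading of the theorem also holds, apart from one trivial case.

**Corollary 3.1** *Let $f$ be the gini index, entropy, or χ², and suppose that the $y_i$ are not all equal. Then every optimal test is a cut with two nonempty segments.*

**Proof:** Let $u=\sum_m\lambda_mu_m\ne0$, with $\lambda_m>0$ and $u_m\ge0$. Apply Jensen's inequality to the points $u_m/|u_m|$ with weights $\lambda_m|u_m|/|u|$, omitting zero vectors. Since $\varphi$ is strictly convex,

$$G(u)\le\sum_m\lambda_mG(u_m),\quad\text{with equality only if every }u_m\text{ is a multiple of }u.\tag{5}$$

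Some $v_i$ is not a multiple of $r$. Applying (5) to $r=v_i+(r-v_i)$ gives $f(v_i)>0$. On the other hand, $f$ vanishes on multiples of $r$. If $x$ is the stamp point of an optimal test, then $x$ and $r-x$ are therefore linearly independent. In particular, both segments are nonempty.

By the proof of (c), $x=\sum_m\lambda_mz_m$ is a convex combination, with positive weights, of stamp points of cuts. Applying (5) to $x$ and to $r-x$, and then using optimality, gives

$$f(x)\le\sum_m\lambda_mf(z_m)\le f(x).$$

Both applications of (5) are thus equalities, so $z_1=\alpha x$ and $r-z_1=\beta(r-x)$ for some scalars $\alpha,\beta$. Adding these equations and using independence gives $\alpha=\beta=1$. Hence $x=z_1$, and the test is a cut by (a). □

If all the $y_i$ are equal, every test has value zero.

## 4 Comparison with Earlier Proofs

### The Three Criteria

The proof in [MFMTY98] computes second directional derivatives separately for the gini index and χ², and cites an earlier paper for entropy. It then passes to the hull and chooses a tangent plane. Formulas (2) and (4) replace all of these steps.

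The closest predecessor of (4) is Chou's centroid argument. The difference is that (4) holds for every affine minorant, so we never need one that touches $f$ at $x$. Such a minorant need not exist, even at the optimum.

**Example 4.1** Let $v_1=(1,1,0)$ and $v_2=(0,1,1)$. The test $\{1\}$ is optimal for entropy, and

$$f(v_1+tv_2)=f(v_1)+\tfrac14\,t\ln t+O(t)\qquad(t\to0^+).$$

The slope at $t=0$ is $-\infty$, so $f$ has no gradient or subgradient at $v_1$.

A proof that linearizes at the optimum must admit infinite coefficients or treat missing classes separately. Inequality (4) covers this example unchanged.

### General Objectives

Linearization does not cover all quasi-convex functions, which may even be discontinuous. The polytope proof does cover them, and it is short once two theorems are granted: a polytope is the hull of its extreme points, and each extreme point is exposed by a linear function. The second is usually derived from the separation theorem. Our proof of (c) uses neither theorem. It consists only of the computation that proves separation, applied to the hull of the cuts.

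An argument of this strength is unavoidable, because (c) itself implies a separation theorem.

**Proposition 4.1** *Theorem 3.1(c) implies that two nonempty finite sets $P,Q\subset\mathbb Q^{k-1}$ with disjoint convex hulls are strictly separated by a hyperplane.*

**Proof:** After a rational scaling and translation, the points of $P\cup Q$ are the projections $y_i$ of positive integer vectors $v_i$. Let $T$ index $P$.

Every point of $\operatorname{conv}X$ has the form $\sum_it_iv_i$ with $t\in[0,1]^n$. If this point is $x(T)$, then

$$\sum_{i\in T}(1-t_i)v_i=\sum_{i\notin T}t_iv_i .$$

A nonzero common value would project into both $\operatorname{conv}P$ and $\operatorname{conv}Q$. So both sides vanish, and $t$ is the indicator vector of $T$. As this vector is a corner of the cube, $x(T)$ does not lie between two other points of $\operatorname{conv}X$.

The function equal to $1$ at $x(T)$ and $0$ elsewhere is therefore quasi-convex, and $T$ is its only optimal test. By (c), $T$ is a cut. □

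## 5 Concluding Remarks

The proof of optimality uses only one property of cuts, namely that every linear function is maximized by one of them. For the gini index, entropy, and χ², a supremum carries this property over to the objective. For an arbitrary quasi-convex objective, a nearest point does the same. The running times and sampling estimates of [MFMTY98] are separate results and are not treated here.
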